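\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\XR}{\mathcal{X}_{\mathrm{RPI}}}
\newcommand{\XP}{\mathcal{X}_{\mathrm{PE}}}
\newcommand{\cpe}{c_{\mathrm{PE}}}
\newcommand{\ppe}{p_{\mathrm{PE}}}
\newcommand{\Tb}{T_{\textnormal{burn-in}}}
\newcommand{\Tv}{T_{\textnormal{converge}}}
\newcommand{\Tc}{T_{\textnormal{contained}}}

\title{A Short Proof of Adaptive Stabilisation Bounds for\\ Nonlinear Stochastic Systems with Regional Excitation}
\author{Claude}
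\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit certainty equivalence adaptive control of discrete-time nonlinear stochastic systems whose unknown parameter enters linearly. Siriya, Zhu, Ne\v{s}i\'c and Pu obtained estimation, invariance and probabilistic stability guarantees for this problem. They assume sub-Gaussian noise, bounded controls, growth restrictions on the dynamics and basis functions, and an exciting region that is invariant and admits a stochastic Lyapunov function when the estimate is accurate. Their guarantees apply when an explicit learning time precedes an explicit containment time. We give a short, self-contained proof under these assumptions, with the same times and the same error bound. Persistency of excitation is obtained from one scalar supermartingale, built from a log-determinant smoothing of the minimum eigenvalue, so no covering argument is needed. Stability then follows from a linear recursion.
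\end{abstract}

\section{Introduction}

An adaptive controller must learn a system from the same trajectory that it is trying to regulate. If the system can be excited and controlled in only part of its state space, then learning must succeed before the state leaves that part. A stability proof in this situation needs finite-time estimation bounds with explicit constants.

It has been known since Lai and Wei \cite{laiwei} that least squares is consistent when the minimum eigenvalue of the Gramian outgrows the logarithm of its maximum eigenvalue. Finite-time versions of this principle usually have two ingredients. One is a self-normalised martingale inequality \cite{pena,abbasi}. The other is a linearly growing lower bound on the Gramian, called \emph{persistency of excitation} (PE). The standard route to PE is the small-ball method of \cite{simchowitz}, which proves a tail bound in each direction and combines the directions by a covering argument. Building on this method, Siriya, Zhu, Ne\v{s}i\'c and Pu \cite{sysid} treated nonlinear systems that are excited only in a region.

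The same authors then analysed the adaptive closed loop \cite{source}. Their main result is a probabilistic stability bound \cite[Theorem~2]{source}, which rests on an estimation and invariance guarantee \cite[Theorem~1]{source}. The proof imports its growth, least squares and PE lemmas from \cite{sysid}. It continues with an induction for invariance, and ends with a nonlinear comparison argument involving a case analysis, iterated comparison functions and a splitting of the time horizon. We know of no other proof. The more recent works \cite{zhang,li} study nonlinearly parameterised systems under different hypotheses, and obtain asymptotic guarantees.

This note proves both theorems of \cite{source}, and their global corollary, directly from the assumptions. The only non-elementary result used without proof is Ville's maximal inequality. There are two simplifications.

Firstly, we prove PE without covering the sphere and without a union bound over time. We track one scalar function $\Phi$ of the Gramian. The determinant formula for a rank-one update shows that $\exp(-\Phi)$ contracts in expectation at every step spent in the exciting region. One application of Ville's inequality then handles all directions and all times up to the first exit, with constants at least as good as those in \cite{source}.

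Secondly, we observe that the convexity required of the Lyapunov decrease in \cite{source} implies a geometric drift condition of the classical kind \cite{meyn}. A scalar linear recursion therefore replaces the comparison argument. It gives an explicit transient term, and a steady-state constant no larger than the original one.

The function $\Phi$ has its roots in the barrier method of Batson, Spielman and Srivastava \cite{bss}. The shift that attains it is the soft spectral edge of Srivastava and Vershynin \cite{sv}, and barriers are interpreted as regularised eigenvalue problems in \cite{azlo}. Our use of convexity over an eigenbasis also appears in Yaskov \cite[Lemma~4.3]{yaskov}. The papers \cite{sv,yaskov} follow the movement of the edge itself, for independent isotropic vectors. We follow the optimised log-determinant, whose increments can be bounded without moment assumptions. Other small-ball or PAC-Bayesian bounds for independent samples are given in \cite{oliveira,mourtada,nie}. The remaining ingredients are known, and are proved here for completeness. The growth bounds are from \cite{sysid}, and the self-normalised inequality is the version in \cite{simpson}. The invariance argument, which we phrase with an exit time, and the localisation of the Lyapunov function are from \cite{source}.

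Section~\ref{sec:setup} describes the closed loop and Section~\ref{sec:results} states the results. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes. For examples we refer to \cite[Section~4]{source}.

\paragraph{Notation}
We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The Euclidean and induced norms are $|\cdot|$, and the Frobenius norm is $|\cdot|_F$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $\R_{\ge0}$ that vanish at zero, and $\mathcal K_\infty$ of the unbounded ones. A function $h\in\mathcal K_\infty$ belongs to $\mathcal K_\infty^{k\text{-SE}}$ if $\ln h(r^k)=o(r)$ as $r\to\infty$. Class $\mathcal L$ consists of the non-increasing functions $\N_0\to\R_{\ge0}$ with limit zero. The indicator of an event $D$ is $\mathbf 1_D$, and $\inf\emptyset=\infty$.

\section{Problem Setup}\label{sec:setup}

We recall the closed loop of \cite{source} in Section~\ref{sec:system}, and its basic assumptions in Section~\ref{sec:standing}.

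\subsection{Stochastic System and Adaptive Controller}\label{sec:system}

The state $X(t)\in\mathbb X\subseteq\R^n$ starts at $X(0)=x_0$ and evolves for $t\in\N_0$ by
\[
X(t+1)=g(X(t),U(t),W(t+1)),\qquad g(x,u,w):=f(x,u)+\theta_*^\top\psi(x,u)+w .
\]
Here $U(t)\in\mathbb U\subseteq\R^m$ is the control, $W(t)\in\mathbb W\subseteq\R^n$ is the process noise, and $g$ takes values in $\mathbb X$. The maps $f:\mathbb X\times\mathbb U\to\R^n$ and $\psi:\mathbb X\times\mathbb U\to\R^d$ are known, while $\theta_*\in\R^{d\times n}$ is unknown. Given a policy $\alpha$ and exploratory noise $S(t)\in\mathbb S\subseteq\R^q$, the control is
\[
U(t)=\alpha(X(t),S(t),\hat\theta(t-1)).
\]
The estimates start from a deterministic value $\hat\theta(-1)=\hat\theta(0)=\vartheta_0$. With a fixed $\gamma>0$, define the regressors and the Gramian by
\[
Z(t):=\psi(X(t-1),U(t-1)),\qquad G(t):=\gamma I+\sum_{i=1}^tZ(i)Z(i)^\top .
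\]
For $t\in\N$, the regularised least squares estimate is
\begin{equation}\label{eq:rls}
\hat\theta(t):=G(t)^{-1}\sum_{i=1}^tZ(i)\big(X(i)-f(X(i-1),U(i-1))\big)^\top .
\end{equation}

\subsection{Standing Assumptions}\label{sec:standing}

The assumptions are numbered as in \cite{source}.

\begin{assumption}[Measurability]\label{a:meas}
The maps $f$, $\psi$ and $\alpha$ are Borel.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
The sequences $\{W(t)\}_{t\in\N}$ and $\{S(t)\}_{t\in\N_0}$ are i.i.d.\ with laws $\mu_w$ and $\mu_s$, and are independent of each other. For every $y\in\R^n$, $\E\exp(y^\top W(t))\le\exp(\sigma_w^2|y|^2/2)$.
\end{assumption}

\begin{assumption}[Sub-exponential growth]\label{a:growth}
For some $\chi_1,\chi_3,\sigma_2\in\mathcal K_\infty^{1\text{-SE}}$, $\chi_4\in\mathcal K_\infty^{2\text{-SE}}$, $\chi_2,\sigma_1\in\mathcal K_\infty$ and $c_1\ge0$, every solution of $x(t+1)=g(x(t),u(t),w(t+1))$ with $x(0)\in\mathbb X$, $u(t)\in\mathbb U$ and $w(t)\in\mathbb W$ satisfies, for all $t\in\N_0$,
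\[
|x(t)|\le\chi_1(t)+\chi_2(|x(0)|)+\chi_3\Big(\sum_{i=0}^{t-1}\sigma_1(|u(i)|)\Big)+\chi_4\Big(\sum_{i=1}^t\sigma_2(|w(i)|)\Big)+c_1 .
\]
\end{assumption}

\begin{assumption}[Bounded controls]\label{a:control}
For some $u_{\max}\ge0$, the policy satisfies $|\alpha|\le u_{\max}$ everywhere.
\end{assumption}

\begin{assumption}[Polynomially bounded basis functions]\label{a:basis}
There is a non-decreasing function $\chi_5$, with $\chi_5(r)=O(r^k)$ for some $k\in\N$, such that $|\psi(x,u)|\le\chi_5\big(\sqrt{|x|^2+|u|^2}\big)$ everywhere.
\end{assumption}

\section{Main Results}\label{sec:results}

Section~\ref{sec:regional} states the two regional theorems, and Section~\ref{sec:global} states their global consequence.

\subsection{Estimation and Stability under Regional Excitation}\label{sec:regional}

Let $\mathbf P$ and $\mathbf E$ denote probability and expectation for a pair $(S,W)$ with law $\mu_s\times\mu_w$. The next two assumptions provide an informative region, and a set that an accurate controller keeps invariant.

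\begin{assumption}[Regional excitation]\label{a:pe}
There are $\XP\subseteq\mathbb X$ and $\cpe,\ppe>0$ such that
\[
\mathbf P\Big(\big|\zeta^\top\psi\big(x+W,\alpha(x+W,S,\vartheta)\big)\big|^2\ge\cpe\Big)\ge\ppe
\]
for all $x\in\XP$, all $\vartheta\in\R^{d\times n}$ and all unit vectors $\zeta\in\R^d$.
\end{assumption}

\begin{assumption}[Robust positive invariance]\label{a:rpi}
There are a Borel set $\XR\subseteq\mathbb X$ and $\bar\vartheta>0$ such that, for every $x\in\XR$,
\begin{enumerate}
\item[(a)] $g(x,u,0)\in\XP$ whenever $u\in\mathbb U$ and $|u|\le u_{\max}$;
\item[(b)] $g(x,\alpha(x,s,\vartheta),w)\in\XR$ whenever $s\in\mathbb S$, $w\in\mathbb W$ and $|\vartheta-\theta_*|\le\bar\vartheta$.
\end{enumerate}
\end{assumption}

The following deterministic objects depend on $\delta\in(0,1)$ and $x_0$, and we display these arguments only when needed. Set $\overline w(0):=0$ and
\begin{align*}
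\overline w(t)&:=\sigma_w\sqrt{2n\ln(n\pi^2t^2/\delta)}, && t\in\N,\\
\overline x(t)&:=\chi_1(t)+\chi_2(|x_0|)+\chi_3(t\sigma_1(u_{\max}))+\chi_4(t\sigma_2(\overline w(t)))+c_1, && t\in\N_0,\\
\overline z(t)&:=\chi_5\Big(\sqrt{\overline x(t-1)^2+u_{\max}^2}\Big),\qquad \beta(t):=\sum_{i=1}^t\overline z(i)^2, && t\in\N .
\end{align*}
These sequences are non-decreasing. In the notation of \cite{source}, they are $\overline w$, $\overline x$, $\overline z$ and $\beta_{\max}-\gamma$, evaluated at $\delta/3$. The \emph{error bound} is
\begin{equation}\label{eq:e}
e(t):=\frac{\gamma^{1/2}|\theta_*|_F+\sigma_w\sqrt{2n\big(\ln(3n/\delta)+\frac d2\ln(1+\beta(t)/\gamma)\big)}}{\sqrt{\cpe\ppe(t-1)/4+\gamma}} .
\end{equation}
The \emph{burn-in time} $\Tb$ is the infimum of the integers $T\ge2$ such that, for all $t\ge T$,
\begin{equation}\label{eq:burn}
d\ln\Big(1+\frac{16\beta(t)}{\cpe\ppe(t-1)}\Big)+\ln\frac{\pi^2(t-T+1)^2}{2\delta}\le\frac{1-\ln2}{2}\,\ppe(t-1).
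\end{equation}
The \emph{learning time} and the \emph{containment time} are
\begin{align*}
\Tv&:=\max\big\{\Tb,\ \inf\{T\in\N: e(t)\le\bar\vartheta\text{ for all }t\ge T\}\big\},\\
\Tc&:=\sup\big\{T\in\N:\{x\in\mathbb X:|x|\le\overline x(T)\}\subseteq\XR\big\}.
\end{align*}
The first result is \cite[Theorem~1]{source}.

\begin{theorem}[Estimation and invariance]\label{thm:est}
Let Assumptions~\ref{a:meas}--\ref{a:rpi} hold, and fix $x_0\in\XR$ and $\delta\in(0,1)$. Then $e(t)\to0$, and $\Tb$ and $\Tv$ are finite. If in addition
\begin{equation}\label{eq:cond}
\Tv(\delta,x_0)+1\le\Tc(\delta,x_0),
\end{equation}
then
\[
\Prob\Big(|\hat\theta(t)-\theta_*|\le e(t)\text{ for all }t\ge\Tb,\text{ and }X(t)\in\XR\text{ for all }t\in\N_0\Big)\ge1-\delta .
\]
\end{theorem}

Stability also requires a Lyapunov function on the invariant set.

\begin{assumption}[Stochastic Lyapunov function]\label{a:lyap}
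Assumption~\ref{a:rpi} holds, and there are a Borel function $V:\XR\to\R_{\ge0}$, functions $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and $\sigma_3\in\mathcal K$, and $\tilde d\ge0$ such that
\begin{gather*}
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\\
\mathbf E\big[V(g(x,\alpha(x,S,\vartheta),W))\big]-V(x)\le-\alpha_3(|x|)+\tilde d+\sigma_3(|\vartheta-\theta_*|)
\end{gather*}
whenever $x\in\XR$ and $|\vartheta-\theta_*|\le\bar\vartheta$. Moreover, $\alpha_3\circ\alpha_2^{-1}\ge\alpha_v$ for some convex $\alpha_v\in\mathcal K_\infty$.
\end{assumption}

The main result is \cite[Theorem~2]{source}, which we state with a specific steady-state constant.

\begin{theorem}[Regional stability]\label{thm:stab}
Let Assumptions~\ref{a:meas}--\ref{a:lyap} hold. Fix $\delta\in(0,1)$ and put
\begin{equation}\label{eq:c2}
c_2:=\alpha_1^{-1}\Big(\frac4\delta\max\{\alpha_v^{-1}(\tilde d),\tilde d\}\Big).
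\end{equation}
For every $x_0\in\XR$ with
\begin{equation}\label{eq:cond2}
\Tv(\delta/2,x_0)+1\le\Tc(\delta/2,x_0),
\end{equation}
there is $\eta\in\mathcal L$ such that
\begin{equation}\label{eq:stab}
\Prob\big(|X(t)|\le\eta(t)+c_2\big)\ge1-\delta\qquad\text{for each }t\in\N_0 .
\end{equation}
\end{theorem}

The constant $c_2$ does not depend on $x_0$. The one constructed in \cite[Remark~3]{source} is \eqref{eq:c2} with $2\tilde d$ in place of $\tilde d$. Our proof also gives a formula for $\eta$.

\begin{remark}
We have made some conventions of \cite{source} explicit. Assumption~\ref{a:growth} includes $t=0$, and $\chi_5$ is non-decreasing. Both are used in \cite[Lemma~5]{source} and are stated in \cite{sysid}. The set $\XR$ is Borel, so that the events above are defined. The constant printed as $c_{\mathrm{PE}3}$ in the burn-in time of \cite{source} is read as $\cpe$, and $T=1$ is excluded because \eqref{eq:burn} divides by $t-1$.
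\end{remark}

\subsection{Stability under Global Excitation}\label{sec:global}

When both regions are the whole state space, condition \eqref{eq:cond2} is automatic. This gives \cite[Corollary~1]{source}.

\begin{corollary}[Global stability]\label{cor:global}
Let Assumptions~\ref{a:meas}--\ref{a:lyap} hold with $\XP=\XR=\mathbb X$. For every $\delta\in(0,1)$ and $x_0\in\mathbb X$, the bound \eqref{eq:stab} holds with $c_2$ from \eqref{eq:c2} and some $\eta\in\mathcal L$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:proof-est} proves Theorem~\ref{thm:est}, and Section~\ref{sec:proof-stab} proves Theorem~\ref{thm:stab} and Corollary~\ref{cor:global}. We abbreviate $c=\cpe$ and $p=\ppe$, and set
\[
\mathcal F_t:=\sigma\big(S(0),\dots,S(t),W(1),\dots,W(t)\big).
\]
By Assumption~\ref{a:meas} and induction, $X(t)$, $U(t)$, $\hat\theta(t)$ and $Z(t+1)$ are $\mathcal F_t$-measurable. The pair $(S(t),W(t))$ is independent of $\mathcal F_{t-1}$.

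We use \emph{Ville's inequality} \cite{ville} in the following form. If $M$ is a non-negative supermartingale with deterministic initial value $M_0>0$, and $\rho\in(0,1)$, then $\Prob(M(t)\le M_0/\rho\text{ for all }t)\ge1-\rho$.

\subsection{Estimation Error and Invariance}\label{sec:proof-est}

Throughout this subsection, Assumptions~\ref{a:meas}--\ref{a:rpi} hold, and $x_0\in\XR$ and $\delta\in(0,1)$ are fixed. We construct three events, each of probability at least $1-\delta/3$. The first two are standard. In treating them we take $\sigma_w>0$, since otherwise $W(t)=0$ almost surely and both events have probability one.

\begin{lemma}[Growth bounds]\label{lem:growth}
The event
\[
\mathcal E_1:=\big\{|X(t)|\le\overline x(t)\text{ and }|Z(t+1)|\le\overline z(t+1)\text{ for all }t\in\N_0\big\}
\]
has probability at least $1-\delta/3$. Moreover, $\ln(1+\beta(t))=o(t)$.
\end{lemma}

\begin{proof}
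The sub-Gaussian tail bound, applied to each coordinate, gives
\[
\Prob\big(|W(t)|>\overline w(t)\big)\le2n\exp\Big(-\frac{\overline w(t)^2}{2n\sigma_w^2}\Big)=\frac{2\delta}{\pi^2t^2}.
\]
These bounds sum to $\delta/3$. If $|W(t)|\le\overline w(t)$ for all $t$, then Assumptions~\ref{a:growth}--\ref{a:basis} and the monotonicity of $\overline w$ give $\mathcal E_1$.

Next, $\overline w(t)=O(\sqrt{\ln t})$ and $\sigma_2(r)\le\exp(r)$ for large $r$. Hence $\sigma_2(\overline w(t))\le t$ for large $t$, and the $\chi_4$ term in $\overline x(t)$ is then at most $\chi_4(t^2)=\exp(o(t))$. The other terms are also at most $\exp(o(t))$. Since $\chi_5$ is polynomially bounded, $\beta(t)\le t\,\overline z(t)^2\le\exp(o(t))$.
\end{proof}

The second event comes from the method of mixtures \cite{pena,abbasi}. As in \cite{simpson}, the regularisation bias is absorbed into the initial value.

\begin{lemma}[Self-normalised bound]\label{lem:sn}
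There is an event $\mathcal E_2$ of probability at least $1-\delta/3$ on which, for all $t\in\N$,
\[
\big|G(t)^{1/2}(\hat\theta(t)-\theta_*)\big|_F^2\le\gamma|\theta_*|_F^2+2\sigma_w^2\ln(3/\delta)+n\sigma_w^2\ln\det(G(t)/\gamma).
\]
\end{lemma}

\begin{proof}
Put $N(t):=-\gamma\theta_*+\sum_{i=1}^tZ(i)W(i)^\top$. By \eqref{eq:rls}, $\hat\theta(t)-\theta_*=G(t)^{-1}N(t)$ for $t\in\N$. For $t\in\N_0$, completing the square gives
\begin{align*}
M(t)&:=\int_{\R^{d\times n}}\exp\Big(\frac{\tr(v^\top N(t))}{\sigma_w}-\frac{\tr(v^\top G(t)v)}2\Big)\,dv\\
&\phantom{:}=(2\pi)^{dn/2}\,(\det G(t))^{-n/2}\exp\Big(\frac{|G(t)^{-1/2}N(t)|_F^2}{2\sigma_w^2}\Big).
\end{align*}
From time $t-1$ to time $t$, the integrand is multiplied by $\exp(y^\top W(t)/\sigma_w-|y|^2/2)$, where $y=v^\top Z(t)$ is $\mathcal F_{t-1}$-measurable. This factor has conditional mean at most one by Assumption~\ref{a:noise}. By Tonelli's theorem, $M$ is a supermartingale. Ville's inequality gives $M(t)\le3M(0)/\delta$ for all $t$ with probability at least $1-\delta/3$, and taking logarithms proves the claim.
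\end{proof}

We now turn to PE. For a symmetric positive semidefinite $A\in\R^{d\times d}$, define
\begin{equation}\label{eq:phi}
\Phi(A):=\max_{\ell<\lmin(A)}\Big\{\ell+d+\ln\det\frac{A-\ell I}{d}\Big\}.
\end{equation}
The expression in braces tends to $-\infty$ at both ends of the range of $\ell$. The maximum is therefore attained, at a point where the derivative vanishes:
\begin{equation}\label{eq:trace}
\tr\big((A-\ell I)^{-1}\big)=1 .
\end{equation}
For $A=0$ this gives $\ell=-d$, so $\Phi(0)=0$. Taking the supremum over rational $\ell$ shows that $\Phi$ is Borel. The next lemma is the key step. It compares $\Phi$ with the minimum eigenvalue, and shows that $\Phi$ grows under excitation.

\begin{lemma}[Smoothed minimum eigenvalue]\label{lem:phi}
Let $A\in\R^{d\times d}$ be deterministic, symmetric and positive semidefinite.
\begin{enumerate}
\item[(a)] For every $\epsilon\in(0,1]$, we have $\Phi(A)\le\lmin(A)+\epsilon\tr(A)/d+d\ln(1/\epsilon)$.
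\item[(b)] If a random vector $z$ satisfies $\Prob(|\zeta^\top z|\ge1)\ge p$ for every unit vector $\zeta$, then
\[
\E\exp\big(\Phi(A)-\Phi(A+zz^\top)\big)\le1-p/2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply $\ln r\le\epsilon r-1+\ln(1/\epsilon)$ to each eigenvalue of $(A-\ell I)/d$. The expression in braces in \eqref{eq:phi} is then at most $(1-\epsilon)\ell+\epsilon\tr(A)/d+d\ln(1/\epsilon)$. Finally, $(1-\epsilon)\ell\le(1-\epsilon)\lmin(A)\le\lmin(A)$.

(b) Let $\ell$ attain $\Phi(A)$, and put $P:=(A-\ell I)^{-1}$. The same $\ell$ is admissible for $A+zz^\top$, and $\det(A-\ell I+zz^\top)=(1+z^\top Pz)\det(A-\ell I)$. Hence
\[
\Phi(A+zz^\top)\ge\Phi(A)+\ln(1+z^\top Pz).
\]
By \eqref{eq:trace}, $P=\sum_jq_j\zeta_j\zeta_j^\top$ with unit eigenvectors $\zeta_j$ and positive weights $q_j$ that sum to one. Convexity of $r\mapsto1/(1+r)$ gives
\[
\E\frac1{1+z^\top Pz}\le\sum_{j=1}^dq_j\,\E\frac1{1+(\zeta_j^\top z)^2}\le1-\frac p2 ,
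\]
because each fraction in the sum is at most $1$, and is at most $1/2$ with probability at least $p$.
\end{proof}

We apply this lemma until the state first leaves the invariant set. Define
\[
\tau:=\inf\{t\in\N_0:X(t)\notin\XR\},\qquad A(t):=\frac1c\sum_{i=2}^tZ(i)Z(i)^\top\quad(t\in\N).
\]

\begin{lemma}[Excitation up to the exit time]\label{lem:pe}
There is an event $\mathcal E_3$ of probability at least $1-\delta/3$ on which
\[
\Phi(A(t))\ge\frac p2(t-1)-\ln\frac3\delta\qquad\text{for all }t\in\N\text{ with }t\le\tau+1 .
\]
\end{lemma}

\begin{proof}
Let $L(t):=\mathbf 1_{\{t\le\tau+1\}}\exp\big(p(t-1)/2-\Phi(A(t))\big)$. Then $L(1)=1$, and $L(t)$ is $\mathcal F_{t-1}$-measurable. With $y:=g(X(t-1),U(t-1),0)$, we have
\[
Z(t+1)=\psi\big(y+W(t),\alpha(y+W(t),S(t),\hat\theta(t-1))\big).
\]
Conditioning on $\mathcal F_{t-1}$ fixes $y$, $\hat\theta(t-1)$, $A(t)$ and the event $\{t\le\tau\}$, while $(S(t),W(t))$ keeps the law $\mu_s\times\mu_w$. On $\{t\le\tau\}$ we have $X(t-1)\in\XR$, so $y\in\XP$ by Assumptions~\ref{a:control} and~\ref{a:rpi}(a). On this event, Assumption~\ref{a:pe} lets us apply Lemma~\ref{lem:phi}(b) conditionally to $z=Z(t+1)/\sqrt c$. Off this event, $L(t+1)=0$. Therefore
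\[
\E[L(t+1)\mid\mathcal F_{t-1}]\le\exp(p/2)(1-p/2)L(t)\le L(t).
\]
By Ville's inequality, we may take $\mathcal E_3:=\{L(t)\le3/\delta\text{ for all }t\in\N\}$.
\end{proof}

The rest of the argument for Theorem~\ref{thm:est} is deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Since $\ln(1+\beta(t))=o(t)$, we have $e(t)\to0$. Since also $t-T+1\le t$, the left side of \eqref{eq:burn} is bounded by an $o(t)$ sequence that does not depend on $T$. Thus $\Tb$ is finite, and so is $\Tv$.

Now assume \eqref{eq:cond}, and work on the event $\mathcal E:=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, which has probability at least $1-\delta$.

\emph{The error bound holds up to the exit time.} Let $t$ be an integer with $\Tb\le t\le\tau+1$, and put
\[
k:=p(t-1),\qquad\epsilon:=\Big(1+\frac{16\beta(t)}{ck}\Big)^{-1}.
\]
On $\mathcal E_1$ we have $\epsilon\tr(A(t))/d\le\epsilon\beta(t)/c\le k/16$. Since $3\le\pi^2/2$ and $\ln2\ge5/8$, inequality \eqref{eq:burn} gives $d\ln(1/\epsilon)+\ln(3/\delta)\le3k/16$. Lemmas~\ref{lem:phi}(a) and~\ref{lem:pe} now yield
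\[
\lmin(A(t))\ge\frac k2-\frac k{16}-\frac{3k}{16}=\frac k4 .
\]
All eigenvalues of $G(t)$ therefore lie between $\gamma+ck/4$ and $\gamma+\beta(t)$. By Lemma~\ref{lem:sn},
\[
\Big(\gamma+\frac{ck}4\Big)|\hat\theta(t)-\theta_*|^2\le\gamma|\theta_*|_F^2+2\sigma_w^2\ln\frac3\delta+nd\,\sigma_w^2\ln\Big(1+\frac{\beta(t)}\gamma\Big).
\]
The right side is at most the square of the numerator in \eqref{eq:e}. Hence $|\hat\theta(t)-\theta_*|\le e(t)$.

\emph{There is no exit.} Suppose that $\tau<\infty$. On $\mathcal E_1$, monotonicity of $\overline x$ gives $X(t)\in\XR$ for all $t\le\Tc$. By \eqref{eq:cond}, it follows that $\tau-2\ge\Tv$. The previous step then gives $|\hat\theta(\tau-2)-\theta_*|\le e(\tau-2)\le\bar\vartheta$. This is the estimate used in $U(\tau-1)$, and $X(\tau-1)\in\XR$. Assumption~\ref{a:rpi}(b) forces $X(\tau)\in\XR$, a contradiction.

Thus $\tau=\infty$ on $\mathcal E$, and the error bound holds there for all $t\ge\Tb$.
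\end{proof}

\subsection{Stability Bounds}\label{sec:proof-stab}

It remains to turn the Lyapunov inequality into a linear recursion and apply Markov's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
In this proof, $\overline x$, $e$, $\Tv$ and the event $\mathcal E$ above are all formed with $\delta/2$ in place of $\delta$. Thus $\Prob(\mathcal E)\ge1-\delta/2$, and by \eqref{eq:cond2} the conclusions of Theorem~\ref{thm:est} hold on $\mathcal E$. Put $t_0:=\Tv+1$, and extend $V$ by zero outside $\XR$.

For $a>0$, let $\kappa_a:=\min\{1,\alpha_v(a)/a\}\in(0,1]$. Then $\alpha_v(r)\ge\kappa_a(r-a)$ for all $r\ge0$. Indeed, the right side is negative for $r<a$, and convexity with $\alpha_v(0)=0$ gives $\alpha_v(r)\ge r\alpha_v(a)/a$ for $r\ge a$. Since $\alpha_3(|x|)\ge\alpha_v(\alpha_2(|x|))\ge\alpha_v(V(x))$, Assumption~\ref{a:lyap} implies
\begin{equation}\label{eq:drift}
\mathbf E\big[V(g(x,\alpha(x,S,\vartheta),W))\big]\le(1-\kappa_a)V(x)+\kappa_aa+\tilde d+\sigma_3(|\vartheta-\theta_*|)
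\end{equation}
for $x\in\XR$ and $|\vartheta-\theta_*|\le\bar\vartheta$.

For $t\ge t_0$, define
\[
D_t:=\big\{X(i)\in\XR,\ |X(i)|\le\overline x(i)\text{ and }|\hat\theta(i-1)-\theta_*|\le e(i-1)\text{ for }t_0\le i\le t\big\}
\]
and $m(t):=\E[\mathbf 1_{D_t}V(X(t))]$. Then $\mathcal E\subseteq D_{t+1}\subseteq D_t$ and $m(t_0)\le\alpha_2(\overline x(t_0))$. The pair $(S(t),W(t+1))$ is independent of $(\mathbf 1_{D_t},X(t),\hat\theta(t-1))$, and $e(t-1)\le\bar\vartheta$. Hence \eqref{eq:drift} gives
\[
m(t+1)\le\E[\mathbf 1_{D_t}V(X(t+1))]\le(1-\kappa_a)m(t)+\kappa_aa+\tilde d+\sigma_3(e(t-1)).
\]
Iterating, with $0^0=1$, we obtain $m(t)\le b(t)$, where
\[
b(t):=\inf_{a>0}\Big\{a+\frac{\tilde d}{\kappa_a}+(1-\kappa_a)^{t-t_0}\alpha_2(\overline x(t_0))+\sum_{i=t_0}^{t-1}(1-\kappa_a)^{t-1-i}\sigma_3(e(i-1))\Big\}.
\]
For fixed $a$, the last two terms tend to zero because $\kappa_a>0$ and $e(t)\to0$. If $a>\alpha_v^{-1}(\tilde d)$, then $\tilde d/\kappa_a=\max\{\tilde d,a\tilde d/\alpha_v(a)\}\le\max\{\tilde d,a\}$. Letting $a$ decrease to $\alpha_v^{-1}(\tilde d)$ gives
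\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}b(t)\le2\max\{\alpha_v^{-1}(\tilde d),\tilde d\}.
\end{equation}

Set $R(t):=\overline x(t)$ for $t<t_0$, and $R(t):=\alpha_1^{-1}(2b(t)/\delta)$ for $t\ge t_0$. For $t<t_0$, the bound $|X(t)|\le R(t)$ holds on $\mathcal E$. For $t\ge t_0$, Markov's inequality gives
\[
\Prob\big(|X(t)|>R(t)\big)\le\Prob(\mathcal E^{\mathsf c})+\Prob\big(\mathbf 1_{D_t}V(X(t))>2b(t)/\delta\big)\le\delta ,
\]
where the last probability is zero if $b(t)=0$. By \eqref{eq:limsup}, $\limsup_{t\to\infty}R(t)\le c_2$. Therefore
\[
\eta(t):=\sup_{i\ge t}\max\{R(i)-c_2,0\}
\]
is finite, is non-increasing and tends to zero. Since $R(t)\le\eta(t)+c_2$, this proves \eqref{eq:stab}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Since $\XR=\mathbb X$, we have $\Tc(\delta/2,x_0)=\infty$. By Theorem~\ref{thm:est}, $\Tv(\delta/2,x_0)$ is finite. Thus \eqref{eq:cond2} holds, and Theorem~\ref{thm:stab} applies.
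\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved the estimation, invariance and stability guarantees of \cite{source} under their original assumptions and time conditions, without using the lemmas of \cite{source} or \cite{sysid}. A log-determinant potential reduces PE to a one-step inequality, and convexity reduces the Lyapunov analysis to a linear recursion. Lemma~\ref{lem:phi} uses nothing about the dynamics, so it is also available for other regression problems whose regressors satisfy a one-step conditional small-ball condition.

\end{document}
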